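# Direct Corner Sampling: A Short Proof of Sharp Surfaces for Post-activated Voxel Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that one cell of a post-activated density grid can approximate a sharp planar surface arbitrarily well. This theorem of Sun, Sun, and Chen supports the use of coarse grids in Direct Voxel Grid Optimization (DVGO). Its original proof solves a system of inequalities in 1D, treats two intersection patterns in 2D, and slices the cell in 3D. We instead store a scaled copy of the plane's equation at the corners. Interpolation returns that function exactly, and monotonicity of the activation finishes the proof. The argument is the same in every dimension and for every position of the plane. It recovers the original grid values with no loss in the constants, and it also covers the curved surfaces that the original work only illustrates.

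## 1. Introduction

A voxel grid can afford a low resolution if a surface passing through a cell stays sharp. DVGO [1] achieves this by *post-activation*: raw densities are interpolated first and converted to opacity afterwards. Its main theorem says that, for any plane crossing a cell, suitable corner values make the opacity $\epsilon$-close to the true occupancy outside a margin $\Delta$ around the plane.

The proof in [1], however, takes several stages. It treats the two corner values of a 1D cell as unknowns, derives two inequalities, and eliminates one unknown. To reach 2D, it checks that the solution is linear in the boundary position. It must then extend the 1D solution to boundaries outside the cell, where the inequalities can change direction. Rotations, flips, and a slicing argument supply the remaining cases.

We avoid these stages by choosing the interpolated *function* and reading the corner values off it. The opacity then depends on the query point only through the plane's equation, so the geometry of the cell plays no role. The resulting proof has the following merits:

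- It takes a few lines and uses no outside result.
- It needs no elimination, symmetry reduction, or distinction between dimensions or intersection patterns.
- It gives the full statement, including opacity $1/2$ on the surface and the optimal 1D constants.
- It applies unchanged to curved surfaces defined by multi-affine equations.

## 2. Related work

**Post-activated grids.** The theorem, the normalization to opacity $1/2$, and the explicit grid values are due to Sun et al. [1]. Their observation that these values are linear in the boundary position is the closest precursor of our argument. ReLU Fields [2] concurrently proposed activating after interpolation and supported it with illustrations and experiments. Later voxel renderers [3] use the same ordering. The derivation in [1] is the only earlier proof of the theorem that we know of, so it is our point of comparison.

**Interpolated distance fields.** It is classical that multilinear interpolation reproduces affine and multi-affine functions; see the review in [4]. Gibson [5] encodes surfaces by storing distances on a grid. Kim [6] studies a converse question and shows that an eikonal constraint makes trilinear level sets planar. We need only the reproduction property, which we prove below.

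**Sharpened sigmoids.** Scaling the argument of a sigmoid to approach the indicator of a half-space is a standard device, used for example by Cybenko [7]. VolSDF [8] applies it to a signed distance to define volume density. Neither this device nor the reproduction property is ours. Our contribution is to show that together they replace the whole derivation in [1], constants included.

## 3. Preliminaries

A grid cell is the cube $[0,1]^d$ with a real value $V_{\mathbf v}$ at each corner $\mathbf v\in\{0,1\}^d$. Multilinear interpolation, which is trilinear for $d=3$, is

$$
\operatorname{interp}(\mathbf x,V)=\sum_{\mathbf v\in\{0,1\}^d}V_{\mathbf v}\prod_{i:\,v_i=1}x_i\prod_{i:\,v_i=0}(1-x_i). \tag{1}
$$

We allow every $\mathbf x\in\mathbb R^d$, so extrapolation is included.

Fix a step size $\delta>0$ and a softplus shift $\beta\in\mathbb R$. The post-activated opacity is

$$
\alpha(\mathbf x)=\varphi\big(\operatorname{interp}(\mathbf x,V)+\beta\big),\qquad \varphi(z)=1-(1+e^z)^{-\delta}. \tag{2}
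$$

The activation $\varphi:\mathbb R\to(0,1)$ is strictly increasing. It takes the value $p\in(0,1)$ at

$$
z_p=\log\big((1-p)^{-1/\delta}-1\big). \tag{3}
$$

We describe the target surface by an equation $f=0$. Its occupancy is $T(\mathbf x)=1$ if $f(\mathbf x)>0$, and $T(\mathbf x)=0$ otherwise. For a plane, $f$ is affine. More generally, we call $f$ *multi-affine* if it is affine in each coordinate when the others are fixed.

## 4. Sharp surfaces by corner sampling

Given an error bound $0<\epsilon<1$ and a margin $\Delta>0$, put

$$
K=\max\{\,z_{1-\epsilon}-z_{1/2},\ \ z_{1/2}-z_\epsilon\,\}. \tag{4}
$$

**Theorem.** *Let $f:\mathbb R^d\to\mathbb R$ be affine, or just multi-affine, and let $\lambda\ge\max\{K,0\}/\Delta$. With the corner values*

$$
V_{\mathbf v}=z_{1/2}-\beta+\lambda f(\mathbf v), \tag{5}
$$

*we have $\alpha(\mathbf x)=1/2$ whenever $f(\mathbf x)=0$, and*

$$
|\alpha(\mathbf x)-T(\mathbf x)|\le\epsilon\quad\text{whenever } |f(\mathbf x)|\ge\Delta. \tag{6}
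$$

**Proof.** The function $g=z_{1/2}-\beta+\lambda f$ is affine in each coordinate, so

$$
g=(1-x_i)\,g|_{x_i=0}+x_i\,g|_{x_i=1}.
$$

Applying this for $i=1,\dots,d$ expands $g(\mathbf x)$ into the sum (1) with $V_{\mathbf v}=g(\mathbf v)$. Hence $\operatorname{interp}(\mathbf x,V)=g(\mathbf x)$ and

$$
\alpha(\mathbf x)=\varphi\big(z_{1/2}+\lambda f(\mathbf x)\big). \tag{7}
$$

This equals $1/2$ where $f=0$. Since $\varphi$ is increasing, $\lambda\ge0$, and $\lambda\Delta\ge K$,

$$
\begin{aligned}
f(\mathbf x)\ge\Delta\ &\Longrightarrow\ 1>\alpha(\mathbf x)\ge\varphi(z_{1/2}+K)\ge\varphi(z_{1-\epsilon})=1-\epsilon,\\
f(\mathbf x)\le-\Delta\ &\Longrightarrow\ 0<\alpha(\mathbf x)\le\varphi(z_{1/2}-K)\le\varphi(z_\epsilon)=\epsilon. \qquad\blacksquare
\end{aligned}
$$

## 5. Comparisons

The proof is complete. We now check that it has the full strength of the original result. We set $\beta=0$, as the derivation in [1] does.

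**The 1D, 2D, and 3D statements.** The three statements in [1] are the cases

$$
f=x-c,\qquad f=x-c(t),\qquad f=x-c(t,u),
$$

where $c$ is affine in the remaining coordinates. The condition $|f|\ge\Delta$ is then exactly their margin along a scan line. It does not matter which edges the surface meets, and replacing $f$ by $-f$ exchanges free and occupied space. For an arbitrary plane with unit normal $\mathbf n$, the choice $f=\mathbf n\cdot\mathbf x-c$ makes $\Delta$ a Euclidean margin.

**The admissible 1D values.** Let $f=x-c$, $0<\Delta<\min\{c,1-c\}$, and $\epsilon\le1/2$, so that $K\ge0$. Corner values $a,b$ give $\alpha(c)=1/2$ exactly when $a+(b-a)c=z_{1/2}$. Equivalently, they have the form (5) with $\lambda=b-a$.

By (7), the error bounds at $x=c\pm\Delta$ force $\lambda\Delta\ge K$. By the theorem, this condition also suffices. The pairs satisfying (6) and $\alpha(c)=1/2$ are therefore precisely those with

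$$
a\le z_{1/2}-\frac{cK}{\Delta},\qquad b=a\,\frac{c-1}{c}+\frac{z_{1/2}}{c}. \tag{8}
$$

This is the solution set in [1], whose two upper bounds on $a$ correspond to the two terms of (4). That work also states, without derivation, which bound is tighter. We prove this in Sec. A, although the theorem does not need it.

**Large error bounds.** For $\epsilon>1/2$ we have $K<0$, and the extreme pair in (8) has $\lambda<0$. Its error equals $\epsilon$ at one of $c\pm\Delta$ and increases farther from $c$. The explicit formula in [1] thus tacitly requires $\epsilon\le1/2$. Using $\max\{K,0\}$ covers the whole stated range $0<\epsilon<1$.

**Numerical verification.** For $\delta=0.5$ and $\epsilon=10^{-4}$, we get $z_{1/2}=\log3$ and $K=\log\big((10^8-1)/3\big)\approx17.3221$. Table 1 evaluates (5) at $\lambda=K/\Delta$.

| $f$ | $\Delta$ | Corner values from (5) |
|---|---|---|
| $x-0.1$ | $0.01$ | $-172.1,\ 1560.1$ |
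| $x+0.6$ | $0.01$ | $1040.4,\ 2772.6$ |
| $x-1.3$ | $0.01$ | $-2250.8,\ -518.6$ |
| $x-0.5t-0.3$ | $0.20$ | $-24.9,\ 61.7,\ -68.2,\ 18.4$ |
| $x-1.1t-0.2$ | $0.20$ | $-16.2,\ 70.4,\ -111.5,\ -24.9$ |

**Table 1. One formula covers the separate cases of [1].** The rows show an interior 1D boundary, both kinds of extrapolation, and both 2D intersection patterns. The 2D corners are ordered as $(x,t)=(0,0),(1,0),(0,1),(1,1)$. All entries agree with those reported in [1].

## 6. Conclusion

A post-activated cell can represent a sharp plane because interpolation preserves the plane's equation and the activation increases from $0$ to $1$. These two facts give the DVGO theorem and its constants in every dimension. Like the original, the result concerns what a grid can represent and makes no claim about the values that training finds.

# Supplementary material

Sec. A determines which term attains the maximum in (4). Sec. B treats curved surfaces. Neither section is used in the proof of the theorem.

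## A. Derivation of the tighter bound

We show that

$$
K=\begin{cases}z_{1-\epsilon}-z_{1/2},&\delta\le1,\\ z_{1/2}-z_\epsilon,&\delta\ge1.\end{cases} \tag{9}
$$

Let $r=1/\delta$ and $h(u)=\log\big((1+e^u)^r-1\big)$, so that $z_p=h\big(\log\frac p{1-p}\big)$. With $L=\log\frac{1-\epsilon}{\epsilon}$, the first term of (4) minus the second is

$$
h(L)+h(-L)-2h(0).
$$

It therefore suffices to show that $h$ is convex for $r\ge1$ and concave for $r\le1$.

Put $y=1/(1+e^u)\in(0,1)$, which decreases as $u$ increases. Differentiation gives

$$
h'(u)=\frac r{m(y)},\qquad m(y)=\frac{1-y^r}{1-y}>0.
$$

Here $m(y)$ is the slope of the chord of $s\mapsto s^r$ over $[y,1]$. For $r\ge1$ this power is convex, so $m$ is nondecreasing in $y$ and $h'$ is nondecreasing in $u$. For $r\le1$ the power is concave and both monotonicities reverse. This proves (9).

For $r=2$, the claim is the well-known elementary inequality $(p^{-2}-1)(q^{-2}-1)\ge9$ for positive $p,q$ with $p+q=1$.

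## B. Extensions

**Curved surfaces.** Sun et al. [1] display curved 2D boundaries obtained by using different margins $\Delta_0,\Delta_1$ on the edges $t=0,1$. Their corner values are (5) with $\lambda=K>0$ and

$$
f(x,t)=(1-t)\,\frac{x-c(0)}{\Delta_0}+t\,\frac{x-c(1)}{\Delta_1}.
$$

This function is multi-affine, so the theorem with $\Delta=1$ bounds the error by $\epsilon$ wherever $|f|\ge1$. For $0\le t\le1$, the slope of $f$ in $x$ is at least $1/\max\{\Delta_0,\Delta_1\}$. The bound therefore holds at every point of the cell whose horizontal distance from the curve $f=0$ is at least $\max\{\Delta_0,\Delta_1\}$.

**All shapes of a single cell.** The indicator of $\Omega\subseteq[0,1]^d$ is an almost-everywhere limit of opacities (2) if and only if $\Omega$ agrees with $\{f>0\}$ in the cell, up to a null set, for some nonzero multi-affine $f$.

For sufficiency, let $\lambda\to\infty$ in (7), and recall that the zero set of a nonzero polynomial is null.

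For necessity, suppose that corner values $V^{(n)}$ give $\alpha_n\to\mathbf 1_\Omega$ almost everywhere. The multi-affine function

$$
f_n=\operatorname{interp}(\cdot,V^{(n)})+\beta-z_{1/2}
$$

has the sign of $\alpha_n-1/2$, so it is not identically zero for large $n$. Multi-affine functions form a finite-dimensional space. Hence a subsequence of $f_n/\max_{[0,1]^d}|f_n|$ converges uniformly on the cell to a nonzero multi-affine $f$. Along this subsequence, $\alpha_n(\mathbf x)$ is eventually above $1/2$ if $f(\mathbf x)>0$, and eventually below $1/2$ if $f(\mathbf x)<0$. Since $\{f=0\}$ is null, $\mathbf 1_\Omega=\mathbf 1_{\{f>0\}}$ almost everywhere in the cell.
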